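# Noise-adaptive Convex Optimization from Comparisons and Minimax Query Synthesis under General Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two problems in which a query returns a noisy sign: minimizing a well-conditioned convex function from pairwise comparisons, and finding a homogeneous linear separator from membership queries. The noise is an arbitrary fixed function of the query, subject only to a lower bound $\psi(\text{margin})$ on its bias. For every nondecreasing $\psi$ we determine the minimax query complexity of both problems, up to polylogarithmic factors in the number of queries and in the accuracy. One method attains it without knowing $\psi$.

For Tsybakov noise $\psi(t)\propto t^p$, accuracy $\epsilon$ in dimension $d$ takes $\widetilde\Theta(d^{\phi(p)}\epsilon^{-2p})$ queries. The exponent $\phi(p)$ equals $1+p$ on $[0,1]$, $2$ on $[1,2]$, and $p$ on $[2,\infty)$. The best previous exponents were $1$ from below, and $1+2p$ (optimization) or $1+p$ (separators) from above. The exponent $\phi(p)$ also holds for all Lipschitz convex functions at any fixed small accuracy. The main tool is a controlled Gaussian walk, which turns weak information about an unknown direction into stronger information while resolving only comparisons of large margin.

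## 1 Introduction

Active learning and stochastic convex optimization are closely related. In both, a query tells us on which side the optimum lies, and the answers become less reliable as we approach it. For one-dimensional thresholds the resulting rates are well understood (Castro and Nowak 2008; Ramdas and Singh 2013). Wang and Singh (2016) took the connection to $d$ dimensions. They asked how many queries are needed, and whether this number can be attained when the noise level is unknown.

We consider two scenarios. In *membership query synthesis*, the algorithm asks for the sign of $w^*\cdot x$. In *comparison-based optimization*, it asks for the sign of $f(x)-f(x')$. Under the pointwise Tsybakov noise condition (TNC), a query of margin $t$ is answered with bias at least $\mu t^p$.

At accuracy $\epsilon$, a typical informative query has margin $\epsilon/\sqrt d$. Resolving it takes about $(d/\epsilon^2)^p$ repetitions, and about $d$ answers are needed. This suggests the complexity $d^{1+p}\epsilon^{-2p}$. Queries of larger margin are cheaper, but they seem useless: if we know enough to choose one, we already know its answer.

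We show that this reasoning fails for every $p>1$. The table lists the power of $d$ that multiplies $\mu^{-2}\epsilon^{-2p}$.

| Problem | Earlier lower | Earlier upper | $p\le1$ | $1\le p\le2$ | $p\ge2$ |
|---|---|---|---|---|---|
| Smooth, strongly convex optimization | $d$ | $d^{1+2p}$ | $d^{1+p}$ | $d^2$ | $d^p$ |
| Linear separators | $d$ | $d^{1+p}$ | $d^{1+p}$ | $d^2$ | $d^p$ |

For $p\ge2$, the whole $d$-dimensional problem costs only polylogarithmically more than resolving a single typical query.

These exponents are special cases of one formula that covers every noise profile. Our algorithm adapts to the profile. It needs neither smoothness of $f$ nor a link function relating the noise to the margin.

## 2 Related work

Wang and Singh (2016, Theorem 3) proved the lower bound $\Omega(d\epsilon^{-2p})$ for query synthesis under pointwise TNC. Their parameter is $\alpha=p/(1+p)$. Margin-based algorithms (Balcan, Broder, and Zhang 2007; Wang and Singh 2016; Zhang and Li 2021) give $\widetilde O(d^{1+p}\epsilon^{-2p})$ in this normalization; see Section 6.

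Jamieson, Nowak, and Recht (2012) introduced the comparison model used here, with parameter $\kappa=1+p$. For smooth, strongly convex functions they proved the bounds $\Omega(d\epsilon^{-2p})$ and $\widetilde O(d^{1+2p}\epsilon^{-2p})$. They asked for the correct dependence on $d$, and whether smoothness and strong convexity are necessary. Saha, Koren, and Mansour (2022) treat oracles given by a transfer function. Recent work on comparison oracles includes Richtárik and Mahran (2026) and Chen, Scheinberg, and Xiong (2026). For noisy function values, Shamir (2013) proved the lower bound $\Omega(d^2\epsilon^{-2})$.

The closest result to ours is by Rajaraman, Han, Jiao, and Ramchandran (2024). They observe a known function of $w^*\cdot x$ in Gaussian noise. For the link $|t|^p$ they obtain complexity $\max\{d^2,d^p\}$ at constant accuracy, by moving to steeper parts of the link as the estimate improves. The idea of such a burn-in is theirs. Under TNC there is no link to exploit, since the size of the bias may depend on the query in a misleading way.

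Our amplifier steers a Gaussian walk using the conditional probability of ending in a given set. This idea appears in the Föllmer drift (see Lehec 2013) and in computational concentration of measure (Etesami, Mahloujifar, and Mahmoody 2020). What we add is that the steering signal reproduces an unknown drift of the walk, at a higher signal-to-noise ratio, so that the step can be iterated. The weakness of oracles without memory has been exploited in other settings by Dwork, Naor, and Vadhan (2012) and Hardt and Woodruff (2013).

## 3 Problem setup and notations

We write $|\cdot|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $\log=\log_2$. The symbols $g,g'$ denote fresh independent standard Gaussian vectors in $\mathbb R^d$, and $\mathcal N$ is their law.

**Noise condition.** Each query $q$ has an unknown real *margin* $m(q)$. A *profile* is a nondecreasing function $\psi:(0,\infty)\to(0,1/4]$. A *$\psi$-oracle* is a measurable function $b$, with values in $[-1,1]$, such that
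$$\operatorname{sgn}(m(q))\,b(q)\ge\psi(|m(q)|)\qquad\text{whenever }m(q)\ne0.\tag{1}$$
On query $q$ the oracle returns $y\in\{\pm1\}$ with mean $b(q)$, independently of the past. TNC is the profile
$$\psi_{\mu,p}(t)=\min\{\mu t^p,1/4\},\qquad 0<\mu\le1/4 .$$
The case $p=0$ is Massart noise.

**Comparison-based optimization.** The unknown is a convex function $f:\mathbb R^d\to\mathbb R$, with minimum value $f^*$ attained at a point $x^*$ of the unit ball. A query is any pair $(x,x')$, and its margin is $f(x)-f(x')$. We call $f$ *$\Lambda$-round* if
$$f(x)-f^*\le\Lambda\,(f(x')-f^*)\qquad\text{whenever }|x-x^*|\le2|x'-x^*|.\tag{2}$$
A smooth, strongly convex function is round with $\Lambda$ equal to four times its condition number. More generally, $f$ is round whenever $f-f^*$ lies between two positive multiples of $|x-x^*|^\rho$ for some $\rho\ge1$. We put $M=\max_{|x-x^*|\le1}f(x)-f^*$.

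**Membership query synthesis.** The unknown is a unit vector $w^*$. A query is a unit vector $x$, and its margin is $w^*\cdot x$. The loss is the angle $\theta(\widehat w,w^*)$. In this scenario we put $M=1$.

**The complexity function.** Let $K=\{1,2,4,\dots\}\cap[1,\sqrt d]$. Define
$$Q_\psi(d,\epsilon)=\max_{k\in K}\ \min_{j\in K,\,j\le k}\ \left(\frac{jk}{\psi(j\epsilon/\sqrt d)}\right)^2 .\tag{3}$$
This quantity is nonincreasing in $\epsilon$. The following proposition is proved in Appendix C.

**Proposition 1.** *For $\epsilon\le1$ we have $Q_{\psi_{\mu,p}}(d,\epsilon)=\Theta(d^{\phi(p)}\mu^{-2}\epsilon^{-2p})$, where $\phi(p)=\max\{p,\min\{1+p,2\}\}$.*

## 4 Noise-adaptive upper bounds

The main result is the following.

**Theorem 1.** *Fix $d\ge2$, $\delta\in(0,1/2)$ and $\Lambda\ge2$. For each scenario there is an algorithm that receives only $d,\delta,\Lambda$ and maintains a current estimate. For every profile $\psi$ and every $\psi$-oracle, with probability at least $1-\delta$, the following holds for all $\epsilon\in(0,1)$. At all times after*
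$$\widetilde O\big(Q_\psi(d,\epsilon/L)\big)\ \text{queries},\qquad L=C\log^{14}(2d),$$

*(a) the optimization algorithm has $f(\widehat x)-f^*\le\epsilon$, provided $f$ is $\Lambda$-round;*

*(b) the query synthesis algorithm has $\theta(\widehat w,w^*)\le\epsilon$.*

*Here $\widetilde O(Q)$ stands for $C\log^{O(1)}(2d)\cdot Q\log Q\cdot E\log(E/\delta)$ with $E=\log((2+M)/\epsilon)$. The constant $C$ depends only on $\Lambda$ in (a) and is absolute in (b).*

### 4.1 The algorithm

**The local problem.** Call $F:\mathbb R^d\to\mathbb R$ *$\gamma$-monotone* if it is convex and 1-Lipschitz, and some unit vector $u$ satisfies $F(z+tu)\ge F(z)+\gamma t$ for all $z$ and all $t\ge0$. We normalize $\mathbb EF(g)=0$. Our target is the vector
$$\Delta=\mathbb E\big[\operatorname{sgn}(F(g)-F(g'))\,g\big].$$
Appendix A.1 shows that $|\Delta|\le1$ and $\Delta\cdot u\ge\gamma/4$.

In the local problem, $C$ denotes constants bounded by a fixed polynomial in $1/\gamma$. Let $J=|K|$. Let $\eta$ be the largest power of two below $1/(C_0J^2)$, where $C_0$ is a sufficiently large constant of this kind. Let $\mathcal B$ be the centered ball of radius $\sqrt d/\eta^3$.

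We assume that for $z,z'\in\mathcal B$ we can query the sign of $F(z)-F(z')$ with the profile
$$\widetilde\psi(t)=\psi(\lambda t/\sqrt d).$$
Neither $\psi$ nor the scale $\lambda>0$ is known.

**Repeated queries.** As in Kääriäinen (2006), we denoise by repetition. The routine $\mathrm{Cmp}(z,z';r)$ asks the query $r$ times. It returns the sign of the average if the absolute value of the average is at least $\sqrt{8\ln(1/\eta)/r}$, and $0$ otherwise. It also returns $0$ if either point lies outside $\mathcal B$. We always charge it $r$ queries. Hoeffding's inequality gives two properties when $F(z)\ne F(z')$.

- **(P1)** The wrong nonzero sign is returned with probability at most $\eta^4$.
- **(P2)** If $z,z'\in\mathcal B$ and $r\ge32\ln(1/\eta)/\widetilde\psi(|F(z)-F(z')|)^2$, the correct sign is returned with probability at least $1-\eta^4$.

To *calibrate* a random trial that depends on $r$, we try $r=1,2,4,\dots$ in turn. For each $r$ we perform $\lceil12\eta^{-3}\ln(4r/\eta)\rceil$ independent trials. We return the first $r$ for which the fraction of failures is at most $\eta^3/2$.

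**Streams and tests.** For most of its run the algorithm knows too little to estimate $\Delta$. It holds instead a procedure that generates Gaussian vectors with a slight drift toward $\Delta$.

An *$(n,s,e)$-stream*, with $0<s\le1$ and $e\le1$, is a sequence $\xi_1,\dots,\xi_n$ adapted to a filtration $(\mathcal F_t)$ with two properties. First, the conditional law of $\xi_t$ given $\mathcal F_{t-1}$ has density at most $2$ with respect to $\mathcal N$. Second,
$$\frac1n\sum_{t=1}^n\mathbb E|X_t-\Delta|^2\le e,\qquad X_t:=\mathbb E[\xi_t\mid\mathcal F_{t-1}]/s .$$
The density condition holds for $\pm g$ however the sign is chosen. The product $ns^2$ measures how much information the stream carries.

A *test of width $k$* is a fixed randomized procedure that accepts a point $z$ with probability $h(z)$, where
$$\mathbb Eh(g)\ge1-\eta^3,\qquad h(z)\le\eta^4\ \text{ whenever }F(z)>k.\tag{4}$$

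> **Algorithm 1: Amplify**
>
> **Input:** an $(n,s,e)$-stream $(\xi_t)$, a test of width $k$, and a length $n'=Nn$ with $N$ a positive integer.
>
> 1. Set $R=k/\eta$, $s'=\eta^3/k$, $a=R/(ns)$ and $a'=R/(n's')$. Set $\sigma_t^2=1-t(a^2+Na'^2)$ and $Z_0=0$.
> 2. For $t=1,\dots,n$:
>    - For $l=1,\dots,N$, draw $g$ and test $Z_{t-1}+\sigma_{t-1}g$. Output $\xi'_{t,l}=-g$ if the test accepts, and $\xi'_{t,l}=g$ otherwise.
>    - Set $Z_t=Z_{t-1}+a\xi_t-a'\sum_l\xi'_{t,l}$.

Algorithm 2 builds stream generators $\mathcal G_0,\dots,\mathcal G_J$. Every run of a generator uses fresh randomness and fresh queries. Put $k_i=2^i\eta^{-3}$.

> **Algorithm 2: Direction**
>
> 1. Obtain $r_*$ by calibrating the trial "$\mathrm{Cmp}(g,g';r)\ne0$".
> 2. Set $s_0=1$ and $n_0=\eta^{-11}$. Let $\mathcal G_0$ output $n_0$ independent vectors, each equal to $-g$ if $\mathrm{Cmp}(g,g';r_*)=-1$ and to $g$ otherwise.
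> 3. For $i=0,\dots,J-1$:
>    - Run $\mathcal G_i$. From its output form the reference point $z_i=\frac{\eta k_i}{n_is_i}\sum_t\xi_t+\sqrt{1-\eta^7}\,g$.
>    - Obtain $r_i$ by calibrating the trial "$\mathrm{Cmp}(g,z_i;r)=-1$". Let the test $\mathcal A_i$ accept $z$ when $\mathrm{Cmp}(z,z_i;r_i)=-1$.
>    - Let $j\le i$ be the smallest index minimizing $4^jr_j$. Set $s_{i+1}=\eta^3/k_j$ and $n_{i+1}=\eta^{-5}k_{i+1}^2/s_{i+1}^2$.
>    - Let $\mathcal G_{i+1}$ run $\mathcal G_i$ and then apply Amplify, with test $\mathcal A_j$, width $k_j$ and length $n_{i+1}$.
> 4. Run $\mathcal G_J$ and return $\widehat\Delta=\frac1{n_Js_J}\sum_t\xi_t$.

**The outer loop.** We keep a point and an upper bound $D$ on its distance to the optimum. We run Direction in a small neighborhood, move a distance $\gamma D/10$ against the returned vector, and shrink $D$ by a constant factor. Direction may stall if the point is already much closer than $D$. We therefore run it at two nearby points in parallel and use whichever run finishes first. Appendix A.5 gives the details.

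### 4.2 Proof sketch of Theorem 1

The complete proof is in Appendix A. Its central step shows that Amplify can produce a stream carrying far more information than its input, with almost no loss of accuracy.

**Lemma 1.** *Suppose $k\ge1$ and $\min\{ns^2,n's'^2\}\ge\eta^{-5}k^2$. If $e\le1/2$, Amplify outputs an $(n',s',e+C\eta)$-stream.*

Let $X$ and $Y$ be the normalized drifts of the input and the output, and let $\langle\cdot,\cdot\rangle$ average over time and randomness. The input pushes the walk along $X$, and the output pushes it back along $Y$.

The output drift is proportional to the negative gradient of the acceptance probability. That probability therefore changes by about $\frac{\eta^2}2\langle Y,Y-X\rangle$. It starts near $1$ and cannot exceed $1$, so $\langle Y,Y-X\rangle\le C\eta$.

The same formula shows that the probability cannot fall by much. Thus the walk usually ends at an accepted point. Such a point cannot lie far along $\Delta$, which gives $\langle\Delta,X-Y\rangle\le C\eta$. Together the two inequalities imply that $Y$ is almost as close to $\Delta$ as $X$ is. Nothing about the test is used beyond (4).

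The next lemma shows that a stream supplies the reference point for a wider test.

**Lemma 2.** *Suppose $\mathcal G_i$ outputs an $(n_i,s_i,e)$-stream, where $i<J$. With probability at least $1-C(e+\eta)$, we have $z_i\in\mathcal B$ and $\gamma^3\eta k_i/64\le F(z_i)\le k_i$.*

Alternating the two lemmas $J$ times produces a stream with $ns^2\gg d$. Its average estimates $\Delta$.

**Lemma 3.** *With probability at least $3/4$, Direction stops within $\eta^{-O(1)}Q\log Q$ queries, where $Q=Q_\psi(d,\eta^4\lambda)$, and $|\widehat\Delta-\Delta|\le\gamma/300$.*

This explains formula (3). Comparisons at $j$ times the typical margin yield information at a price of $j^2/\psi(j\epsilon/\sqrt d)^2$ per unit. They become usable once about $j^2$ units have been collected.

### 4.3 Extension to Lipschitz convex functions

Roundness matters only for the dependence on $\epsilon$. The following theorem is proved in Appendix A.6.

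**Theorem 2.** *Let $f$ be convex and 1-Lipschitz, with a minimizer in the unit ball. Given $d$, $\psi$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$, an algorithm finds $\widehat x$ with $f(\widehat x)-f^*\le\epsilon$, with probability at least $1-\delta$. It uses at most $L_\epsilon\,Q\log Q\,\log(1/\delta)$ queries, where $L_\epsilon=(\log(2d)/\epsilon)^{O(1)}$ and $Q=Q_\psi(d,1/L_\epsilon)$.*

## 5 Lower bounds

The function $Q_\psi$ is also a lower bound, even for algorithms that know $\psi$.

**Theorem 3.** *There are absolute constants $c,C,d_0,\epsilon_0>0$ such that the following holds for all $d\ge d_0$, $\epsilon\le\epsilon_0$ and profiles $\psi$. Consider any one of these problems:*

1. *query synthesis;*
2. *optimization of functions with $I\preceq\nabla^2f\preceq2I$;*
3. *optimization of 1-Lipschitz convex functions.*

*Suppose an algorithm makes at most $T\ge1$ queries, and has loss at most $\epsilon$ with probability at least $1/2$ for every instance and every $\psi$-oracle. Then*
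$$T\ge c\,Q_\psi\big(d,\,C\epsilon\sqrt{\ln(2T)}\big).$$

The functions in item 2 are 8-round and have $M\le1$. Combining Theorems 1–3 with Proposition 1 gives the rates in the introduction.

**Corollary 1.** *Fix $p\ge0$, and let $d\ge d_0$ and $\epsilon\le\epsilon_0$. Under TNC, the minimax query complexity of problems 1 and 2 is*
$$\widetilde\Theta\big(d^{\phi(p)}\mu^{-2}\epsilon^{-2p}\big),$$
*up to factors polylogarithmic in $d$, $1/\mu$ and $1/\epsilon$. The same holds for $\Lambda$-round functions with $M\le1$, for each fixed $\Lambda\ge8$. For problem 3 with $\epsilon$ and $\mu$ fixed, the complexity is $\widetilde\Theta(d^{\phi(p)})$.*

### 5.1 Proof sketch of Theorem 3

Each of the three problems contains a family of instances whose margins are affine in a hidden vector $v$. It therefore suffices to prove the following lemma.

**Lemma 4.** *Fix $\kappa\in(0,1)$. Let $n\in\{d-1,d\}$ be sufficiently large in terms of $\kappa$, and let $m_v(q)=m_0(q)+v\cdot a(q)$ with $a(q)\in\mathbb R^n$ and $|a(q)|\le1$. Suppose $\tau>0$ and*
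$$T\le\frac{\kappa^2}{400}\,Q_\psi\big(d,\,36\tau\sqrt{d\ln(2T)}\big).$$
*Then there are $\psi$-oracles $b_v$ for the margins $m_v$ with the following property. If $v\sim N(0,\tau^2I_n)$, any algorithm that makes $T$ queries and outputs $\widehat a$ with $|\widehat a|\le1$ has $\Pr[v\cdot\widehat a\ge\kappa\tau\sqrt n]\le1/4$.*

As in the construction of Wang and Singh, we arrange that queries far from the boundary reveal nothing about $v$. We place the cutoff at about $k\tau$, where $k$ attains the maximum in (3). This can be much smaller than $|v|$.

Below the cutoff, an answer can be simulated from a noisy linear measurement of $v$ and a slightly biased coin. The simulation fails only if the algorithm finds a query with $|v\cdot a(q)|$ above the cutoff. That takes about $k^2$ units of information. The complete proof is in Appendix B.

## 6 Discussion and remarks

**Comparison with margin-based active learning.** Wang and Singh relate their upper and lower bounds through their Proposition 2, which converts pointwise TNC into an excess-risk condition with no loss in $d$. Under the uniform distribution, however, a typical point on which $w$ and $w^*$ disagree has margin of order $\theta(w,w^*)/\sqrt d$. The conversion therefore loses a factor $d^{p/2}$. Their Theorem 3 remains a valid lower bound, but Corollary 1 shows that it is not tight for any $p>0$. The margin-based rate $d^{1+p}$ is optimal exactly when $\alpha\le1/2$.

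**Adaptivity.** Wang and Singh ask for three things: adaptation that includes $\alpha=0$, a tuning-free algorithm for a prescribed accuracy, and adaptation to degrees of convexity $\rho<2$. Theorem 1 provides all three in the present query models, though not in their stream-based and first-order settings.

- Under Massart noise the error decreases exponentially, up to logarithmic factors in the exponent.
- The bound $D$ is known to the algorithm, so it can stop at any prescribed angle.
- The growth degree $\rho\ge1$ enters only through an upper bound on $\Lambda$.

**The noise must be fixed.** Both Wang and Singh and Jamieson et al. take the answer, given the query, to be independent of the past. Our improvement depends on this assumption, as the following proposition shows. Its proof is in Appendix C.

**Proposition 2.** *Let $p\ge1$. Suppose the oracle may choose its bias, subject to (1), as a function of the past and of private randomness. Then the problems of Theorem 3 require $\widetilde\Omega(d^{1+p}\mu^{-2}\epsilon^{-2p})$ queries under TNC.*

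**Connection to multi-fidelity optimization.** Suppose that at price $r$ we can evaluate a fixed measurable function $f_r$ with $|f_r-f|\le r^{-1/(2p)}$. Suvorikova et al. (2026) study oracles with tunable accuracy of this kind. Thresholding $f_r(x)-f_r(x')$ at $2r^{-1/(2p)}$ gives a routine satisfying (P1) and (P2) with $\psi(t)=\min\{(t/5)^p,1/4\}$.

Our proofs use only these two properties and the fact that the routine has no memory. Hence round functions can be minimized at total price $\widetilde O(d^{\phi(p)}\epsilon^{-2p})$. For $p\ge2$ this is the price of polylogarithmically many evaluations at accuracy $\epsilon/\sqrt d$.

**Future work.** Our logarithmic factors have large exponents, and the algorithm is not practical as it stands. We have not optimized the dependence on $\Lambda$. For general Lipschitz convex functions, the joint dependence on $d$ and $\epsilon$ is not determined here.

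## Appendix A. Proof of Theorem 1

We use three standard facts about Gaussian space.

- A 1-Lipschitz function of $g$ has variance at most $1$.
- For Lipschitz $h$, we have $\mathbb E[h(g)g]=\mathbb E\nabla h(g)$.
- For $|\vartheta|\le1$, the operator $U_\vartheta h(x)=\mathbb Eh(\vartheta x+\sqrt{1-\vartheta^2}g)$ multiplies the degree-$j$ Hermite component of $h$ by $\vartheta^j$.

### A.1 Gaussian walks and the target vector

A *walk* is an adapted process
$$Z_0=0,\qquad Z_t=Z_{t-1}+\sum_lc_l\,\xi_{t,l}\quad(t=1,\dots,n),$$
with finitely many deterministic coefficients $c_l$. Given $\mathcal F_{t-1}$, the vectors $\xi_{t,l}$ are independent and have densities at most $2$ with respect to $\mathcal N$.

Put $\rho^2=\sum_lc_l^2$ and assume $n\rho^2\le1/2$. Define
$$\sigma_t^2=1-t\rho^2,\qquad V_t=\mathbb E[Z_t-Z_{t-1}\mid\mathcal F_{t-1}],\qquad\bar Z=Z_n+\sigma_ng.$$
By the density bound, the martingale part $Z_n-\sum_tV_t$ has variance at most $2n\rho^2$ in every unit direction.

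**Lemma 5.** *Let $h$ be 1-Lipschitz, or measurable with values in $[0,1]$. Put $H_t(z)=\mathbb Eh(z+\sigma_tg)$. Then*
$$\Big|\mathbb Eh(\bar Z)-\mathbb Eh(g)-\sum_t\mathbb E[\nabla H_{t-1}(Z_{t-1})\cdot V_t]\Big|\le6n\rho^2+2\sum_t\mathbb E|V_t|^2.$$

*Proof.* We use Lindeberg's replacement method. Condition on $\mathcal F_{t-1}$. Let $\xi_{t,l}$ have density $\varphi$ and mean $u_l$. In $L^2(\mathcal N)$ we have $\|\varphi-1\|\le1$, and hence $|u_l|\le1$. The density $\varphi'$ of $u_l+g$ satisfies $\|\varphi'-1\|^2=\exp(|u_l|^2)-1\le4$. Thus $\|\varphi-\varphi'\|\le3$, and $\varphi-\varphi'$ is orthogonal to all affine functions.

Fix the other summands, and let $z$ be their sum together with $Z_{t-1}$. Put $\omega^2=\sigma_t^2+c_l^2\in[1/2,1]$ and $\widetilde h(x)=h(z+\omega x)$. Then $H_t(z+c_lx)=U_{c_l/\omega}\widetilde h(x)$, and $\widetilde h(g)$ has variance at most $1$. Replacing $\xi_{t,l}$ by $u_l+g$ therefore changes $\mathbb EH_t(Z_t)$ by at most $3(c_l/\omega)^2\le6c_l^2$.

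After all replacements, the conditional expectation equals $H_{t-1}(Z_{t-1}+V_t)$. For a unit vector $w$,
$$|w^\top\nabla^2H_{t-1}(z)w|=\sigma_{t-1}^{-2}\big|\mathbb E[h(z+\sigma_{t-1}g)((w\cdot g)^2-1)]\big|\le2\sqrt2.$$
So the first-order Taylor expansion at $Z_{t-1}$ has error at most $2|V_t|^2$. Sum over $t$, using $H_0(0)=\mathbb Eh(g)$ and $\mathbb EH_n(Z_n)=\mathbb Eh(\bar Z)$. ∎

We next record the properties of $\Delta$. Let $\Psi$ be the distribution function of $F(g)$. Conditioning on the part of $g$ orthogonal to $u$ shows that $\Psi$ is Lipschitz with constant $1/(\gamma\sqrt{2\pi})$. Put $\Theta=2\Psi\circ F-1$. Almost everywhere,
$$\nabla\Theta=2\Psi'(F)\nabla F,\qquad0\le2\Psi'(F)\le1/\gamma.\tag{5}$$
We have $\Delta=\mathbb E[\Theta(g)g]=\mathbb E\nabla\Theta(g)$. The first expression gives $|\Delta|\le1$. Since $\Pr[|F(g)|\le2]\ge3/4$, the second gives
$$\Delta\cdot u\ge2\gamma\int(\Psi')^2\ge2\gamma\cdot\frac{(3/4)^2}4\ge\frac\gamma4.$$

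The next lemma says that a walk cannot travel far along $\Delta$ without raising $F$. This is where convexity is used.

**Lemma 6.** *Suppose a walk has $n\rho^2\le2\eta^3$ and $\sum_t\mathbb E|V_t|^2\le25\eta^3$. Put $R_*=\sum_t\mathbb E|V_t|$. Then*
$$\mathbb E|F(\bar Z)|\le2+R_*,\qquad\mathbb E\big(\Delta\cdot Z_n-F(\bar Z)_+/\gamma\big)_+\le8/\gamma+\eta R_*.$$

*Proof.* The first bound is Lemma 5 with $h=|F|$, using $\mathbb E|F(g)|\le1$.

For the second, put $\nu^2=4\eta^3$ and $\sigma^2=1-\nu^2$. Define $\Delta(w)=\mathbb E\nabla\Theta(w+\sigma g)$. For $W\sim N(0,\nu^2I)$, the Hermite expansion gives $\mathbb E|\Delta(W)-\Delta|^2\le\nu^2/\gamma^2$. Let
$$\mathcal T=\{w:\ |\Delta(w)-\Delta|\le\eta,\ \ \mathbb E|F(w+\sigma g)|\le4,\ \ |\Delta\cdot w|\le1\}.$$
Markov's inequality gives $\Pr[W\notin\mathcal T]\le4\eta/\gamma^2+1/4+\nu^2\le1/2$.

Fix $w\in\mathcal T$ and any $z$. By convexity,
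$$\nabla F(w+\sigma g)\cdot(z-w)\le F(z+\sigma g)_++|F(w+\sigma g)|.$$
Multiply by $2\Psi'(F(w+\sigma g))$, take expectations and use (5). Writing $F^\sharp(z)=\mathbb E[F(z+\sigma g)_+]$, we get $\Delta(w)\cdot(z-w)\le(F^\sharp(z)+4)/\gamma$. Now
$$\Delta\cdot z=\Delta\cdot w+\Delta(w)\cdot(z-w)+(\Delta-\Delta(w))\cdot(z-w).$$
Optimizing over $w\in\mathcal T$ yields
$$\Delta\cdot z\le1+(F^\sharp(z)+4)/\gamma+\eta\operatorname{dist}(z,\mathcal T).\tag{6}$$

Realize $\bar Z$ as $Z'+\sigma g$, where $Z'=Z_n+\sqrt{\nu^2-n\rho^2}\,g'$. The function $h(x)=\operatorname{dist}(\nu x,\mathcal T)/\nu$ is 1-Lipschitz and vanishes with $\mathcal N$-probability at least $1/2$. Hence $\mathbb Eh(g)\le\sqrt2$. Apply Lemma 5 to this $h$ and the walk $Z_t/\nu$, whose smoothed endpoint is $Z'/\nu$. We obtain
$$\mathbb E\operatorname{dist}(Z',\mathcal T)\le R_*+\nu(\sqrt2+3+25/2)\le R_*+1.$$
Finally use (6) at $z=Z'$, together with $\mathbb E|\Delta\cdot(Z'-Z_n)|\le\nu$ and $\mathbb E|F^\sharp(Z')-F(\bar Z)_+|\le1$. ∎

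### A.2 Proof of Lemma 1

Let $\mathcal F_t$ be generated by the input filtration up to time $t$ and the randomness of the first $t$ rounds of Amplify. The random draws of Amplify are independent of the input, so enlarging the filtration does not change the conditional law of $\xi_t$. Thus $Z_t$ is a walk, with
$$n\rho^2=\frac{R^2}{ns^2}+\frac{R^2}{n's'^2}\le2\eta^3.$$

Let $h$ be the acceptance probability of the test, and let $H_t$ be as in Lemma 5. Given $\mathcal F_{t-1}$, the outputs $\xi'_{t,l}$ are independent and have densities at most $2$. Their common mean is
$$s'Y_t:=\mathbb E_g\big[(1-2h(Z_{t-1}+\sigma_{t-1}g))\,g\big]=-2\sigma_{t-1}\nabla H_{t-1}(Z_{t-1}).$$
List the outputs in lexicographic order, revealing all of $\mathcal F_t$ with the last output of round $t$. Each $\xi'_{t,l}$ still has conditional mean $s'Y_t$ in this filtration.

Write $\langle X,Y\rangle=\frac1n\sum_t\mathbb E[X_t\cdot Y_t]$, and let $\|\cdot\|$ be the associated norm. We must show $\|Y-\Delta\|^2\le e+C\eta$. Note that $\|X\|\le2$ and that $\|Y\|$ is finite.

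The drift of the walk is $V_t=\frac Rn(X_t-Y_t)$. Since $R^2/n\le\eta^3$ and $Rs'=\eta^2$,
$$\sum_t\mathbb E|V_t|^2\le\eta^3\|X-Y\|^2,\qquad\nabla H_{t-1}(Z_{t-1})\cdot V_t=\frac{\eta^2}{2n\sigma_{t-1}}\,Y_t\cdot(Y_t-X_t).$$
Also $1\le1/\sigma_{t-1}\le1+2\eta^3$. Lemma 5 therefore gives
$$\Big|\mathbb Eh(\bar Z)-\mathbb Eh(g)-\frac{\eta^2}2\langle Y,Y-X\rangle\Big|\le C\eta^3(1+\|Y\|^2).\tag{7}$$

*The acceptance probability cannot rise by much.* By (4), $\mathbb Eh(\bar Z)-\mathbb Eh(g)\le\eta^3$. Hence $\langle Y,Y-X\rangle\le C\eta(1+\|Y\|^2)$. The left side is at least $\|Y\|^2-2\|Y\|$. Since $\eta$ is small, this forces $\|Y\|\le3$, and so
$$\langle Y,Y-X\rangle\le C\eta.\tag{8}$$
In particular $\|X-Y\|\le5$, and Lemma 6 applies with $R_*\le5R$.

*The acceptance probability cannot fall by much.* We always have $\langle Y,Y-X\rangle\ge-\|X\|^2/4\ge-1$. Then (7) gives $\mathbb Eh(\bar Z)\ge1-\eta^2$. By the second condition in (4), the event $\mathcal E=\{F(\bar Z)>k\}$ has probability at most $2\eta^2$.

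Lemma 6 gives
$$\mathbb E[\Delta\cdot Z_n;\mathcal E^c]\le k/\gamma+8/\gamma+5\eta R\le Ck.$$
Splitting $Z_n$ into its drift and martingale parts gives $(\mathbb E(\Delta\cdot Z_n)^2)^{1/2}\le5R+1$. By Cauchy–Schwarz, $\mathbb E[\Delta\cdot Z_n;\mathcal E]\le\sqrt2\eta(5R+1)\le Ck$. Since $\mathbb E[\Delta\cdot Z_n]=R\langle\Delta,X-Y\rangle$ and $k=\eta R$, we conclude that
$$\langle\Delta,X-Y\rangle\le C\eta.\tag{9}$$

Combining (8) and (9),
$$\|Y-\Delta\|^2=\|X-\Delta\|^2-\|X-Y\|^2+2\langle Y,Y-X\rangle+2\langle\Delta,X-Y\rangle\le e+C\eta.\qquad∎$$

### A.3 Proof of Lemma 2

Drop the index $i$ from $n_i,s_i,k_i$. By construction $ns^2=\eta^{-5}k^2$ and $\eta^{-3}\le k\le\eta^{-3}\sqrt d$.

The partial sums of $\frac{\eta k}{ns}\xi_t$ form a walk with $n\rho^2=\eta^7$ and $\bar Z=z_i$. Its drift is $V_t=\frac{\eta k}nX_t$. Hence $R_*\le2\eta k$ and $\sum_t\mathbb E|V_t|^2\le4\eta^7$.

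The first bound of Lemma 6 gives $\Pr[F(z_i)>k]\le C\eta$. Moreover $\mathbb E|z_i|^2\le C(\eta^2k^2+d)\le Cd\eta^{-4}$, so $\Pr[z_i\notin\mathcal B]\le C\eta^2$.

For the lower bound on $F(z_i)$, note that
$$\mathbb E\big(\Delta\cdot Z_n-\eta k|\Delta|^2\big)^2\le2\eta^2k^2e+4\eta^7.$$
Since $|\Delta|\ge\gamma/4$, we have $\Delta\cdot Z_n\ge\eta k|\Delta|^2/2$ except with probability $C(e+\eta)$. By the second bound of Lemma 6, $\Delta\cdot Z_n-F(z_i)_+/\gamma\le\eta k|\Delta|^2/4$ except with probability $C\eta$. On both events,
$$F(z_i)\ge\gamma\eta k|\Delta|^2/4\ge\gamma^3\eta k/64.\qquad∎$$

### A.4 Proof of Lemma 3

*Calibration.* By Chernoff's bound, a value $r$ with failure probability above $\eta^3$ passes with probability at most $\eta/(4r)$. A value with failure probability at most $\eta^3/4$ is refused with probability at most $\eta/(4r)$. So, except with probability $\eta$, the returned $r$ has failure probability at most $\eta^3$, and it is no larger than the first power of two whose failure probability is at most $\eta^3/4$. The cost is $O(\eta^{-3}r\ln(4r/\eta))$.

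*The first generator.* We have $\Pr[g\notin\mathcal B]\le\eta^6$ and $\Pr[|F(g)-F(g')|\le\eta^4]\le\eta^4/\gamma$. By (P2), a successful calibration therefore gives
$$r_*\le64\ln(1/\eta)/\widetilde\psi(\eta^4)^2.$$
By (P1), the sign used by $\mathcal G_0$ differs from $\operatorname{sgn}(F(g)-F(g'))$ with probability at most $2\eta^3$. By Cauchy–Schwarz, the mean of each output is within $2\sqrt{2\eta^3}$ of $\Delta$. Thus $\mathcal G_0$ outputs an $(n_0,1,\eta)$-stream.

*Induction.* Condition on the reference points and calibrations of the earlier rounds. Suppose that $\mathcal A_j$ is a test of width $k_j$ for each $j<i$, and that $\mathcal G_i$ outputs a stream with error $e_i\le C(i+1)\eta$.

The conclusion of Lemma 2 fails with probability at most $CJ\eta$. Assume it holds. By Chebyshev's inequality,
$$\Pr[F(g)>F(z_i)/2]\le C(\eta k_i)^{-2}\le\eta^3/8.$$
Also $F(z_i)/2\ge2^i$. By (P2), a successful calibration gives
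$$r_i\le64\ln(1/\eta)/\widetilde\psi(2^i)^2,$$
and it gives the first condition in (4). The second condition follows from (P1) and $F(z_i)\le k_i$. So $\mathcal A_i$ is a test of width $k_i$.

The selected index $j$ is nondecreasing in $i$, and all lengths are powers of two. Hence $n_i$ divides $n_{i+1}$. Both $n_is_i^2$ and $n_{i+1}s_{i+1}^2$ are at least $\eta^{-5}k_j^2$. The test is fixed before the fresh run of $\mathcal G_i$ inside $\mathcal G_{i+1}$. Lemma 1 therefore applies and gives $e_{i+1}\le e_i+C\eta$.

*Accuracy.* At the end $n_Js_J^2\ge\eta^{-11}d$. Therefore
$$\mathbb E|\widehat\Delta-\Delta|^2\le2e_J+4d/(n_Js_J^2)\le CJ\eta.$$
Apply Markov's inequality and add the failure probabilities of all rounds. The total is at most $CJ^2\eta\le1/4$.

*Cost.* The $i$th amplification costs
$$n_{i+1}r_j=4\eta^{-23}\,4^i\min_{j'\le i}4^{j'}r_{j'}\le256\,\eta^{-23}\ln(1/\eta)\,Q_\psi(d,\lambda).$$
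The term $j=k=1$ of (3) shows that $r_*$ and all $r_i$ are at most $64\ln(1/\eta)Q_\psi(d,\eta^4\lambda)$. This bounds the cost of $\mathcal G_0$ and of the calibrations. Direction makes $J+1$ top-level runs of generators, each containing at most $J$ amplifications. The claimed bound follows. ∎

### A.5 The outer loop

*Boosting.* We use the median trick of Nemirovski and Yudin (1983). Run $O(\log(1/\delta'))$ copies of Direction in turn, one query at a time. Stop when some returned vector lies within $\gamma/150$ of the outputs of more than half of all copies, and return that vector.

With probability at least $1-\delta'$, more than half of the copies satisfy the conclusion of Lemma 3. Then the cost grows only by a factor $O(\log(1/\delta'))$, and the result satisfies $|\widehat\Delta-\Delta|\le\gamma/100$. In particular, $\widehat u=\widehat\Delta/|\widehat\Delta|$ has $\widehat u\cdot u\ge\gamma/5$. Throughout, a zero vector is normalized arbitrarily.

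*Proof of Theorem 1(a).* Put $\gamma=1/(4\Lambda)$ and $\beta=\gamma^2/600$. Start with $x=0$ and $D=1$. We maintain the invariant $|x-x^*|\le D$.

In phase $i\ge1$, fix a unit vector $e_1$ and consider the two probes $x'=x\pm\beta De_1$. Put $\varrho=\beta D/(8\Lambda)$ and $\sigma=\varrho\eta^3/\sqrt d$. At each probe run boosted Direction with $\delta'=\delta/(10i^2)$, identifying $z\in\mathcal B$ with the point $x'+\sigma z$. Alternate the two runs. When the first one finishes, use its probe and output to update
$$x\leftarrow x'-\frac{\gamma D}{10}\widehat u,\qquad D\leftarrow D\sqrt{1-\gamma^2/200}.$$

Call a probe *regular* if $D':=|x'-x^*|\ge\beta D$. At least one probe is regular. Fix such a probe, and put $\Gamma=f(x')-f^*$ and $G=2\Lambda\Gamma/D'$. We may assume $\Gamma>0$, since otherwise (2) makes $f$ constant.

Let $|y-x'|\le\varrho$ and let $\zeta$ be a subgradient of $f$ at $y$. The ball of radius $D'/2$ around $y$ lies within distance $2D'$ of $x^*$. So (2) gives $|\zeta|\le G$. Since $G\varrho\le\Gamma/4$,
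$$\zeta\cdot(x'-x^*)\ge f(y)-f^*-G\varrho\ge\Gamma-2G\varrho\ge\Gamma/2.\tag{10}$$
Thus $\zeta\cdot u\ge\gamma G$ for $u=(x'-x^*)/D'$.

Let $F$ be the supremum of the supporting affine functions of $z\mapsto f(x'+\sigma z)/(\sigma G)$ at points of $\mathcal B$. Then $F$ agrees with this function on $\mathcal B$ and is $\gamma$-monotone along $u$. After subtracting a constant, we have an instance of the local problem with
$$\lambda=\sigma G\sqrt d\ge\beta\eta^3\Gamma/8.$$

With probability at least $1-\delta$, the boosted runs at all regular probes succeed. Assume so, and consider the probe that finishes first. If $D'<D/2$, the new point is within $0.6D$ of $x^*$, whatever $\widehat u$ is. Otherwise the probe is regular, and the new squared distance is at most
$$(1+\beta)^2D^2-2\cdot\frac{\gamma D}{10}\cdot\frac\gamma5\cdot\frac D2+\frac{\gamma^2D^2}{100}\le\Big(1-\frac{\gamma^2}{200}\Big)D^2.\tag{11}$$
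So the invariant is preserved.

Let $M(D)=\max_{|y-x^*|\le D}f(y)-f^*$. Convexity gives $M(D)\le MD$, so only $O_\Lambda(E)$ phases have $M(D)>\epsilon$. In such a phase, iterating (2) gives $\Gamma\ge\Lambda^{-\lceil\log(1/\beta)\rceil}\epsilon$ at a regular probe. Hence $\eta^4\lambda\ge\epsilon/L$, and Lemma 3 bounds the cost of the phase. After these phases every estimate is $\epsilon$-optimal. ∎

*Proof of Theorem 1(b).* Take $\gamma=1$ and $\beta=1/600$. If $F(z)=u\cdot z$ for a unit vector $u$, then by symmetry $\Delta$ is a positive multiple of $u$, and $|\Delta|\ge1/4$. Boosted Direction then gives $|\widehat u-u|\le0.08$.

To initialize, take $F(z)=w^*\cdot z$, and compare $z$ with $z'$ by querying $(z-z')/|z-z'|$. This is a local problem with $\lambda=\eta^3/2$. With probability at least $1-\delta/10$ it yields a unit vector $w$ with $|w-w^*|\le D:=1/10$.

In each later phase, the probes are two unit vectors at distance $\beta D$ from $w$, on opposite sides of $w$ along a great circle. Call a probe $w'$ regular if $|w'-w^*|\ge\beta D/2$. At least one probe is regular.

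At a regular probe, let $P$ be the projection onto $w'^\perp$. Put $u=-Pw^*/|Pw^*|$ and $F(z)=u\cdot z$. We compare $z$ with $z'$ by querying $P(z'-z)/|P(z'-z)|$. This is a local problem with $\lambda=\eta^3|Pw^*|/2$. Moreover,
$$u\cdot(w'-w^*)=|Pw^*|=|w'-w^*|\cos(\theta(w',w^*)/2)\ge0.9|w'-w^*|.$$
Take $\widehat u=P\widehat\Delta/|P\widehat\Delta|$. It is again within $0.08$ of $u$, so $\widehat u\cdot(w'-w^*)\ge|w'-w^*|/5$.

The two cases leading to (11) now apply to $w'-\frac D{10}\widehat u$. This vector has norm at least $1$. Normalizing it is therefore a projection onto the unit ball, and does not increase its distance to $w^*$.

Finally, $\theta(w,w^*)\le2D$. Only $O(E)$ phases have $2D>\epsilon$, and in each of them a regular probe has $\eta^4\lambda\ge\epsilon/L$. ∎

### A.6 Proof of Theorem 2

Put $\gamma=\epsilon/4$, $\varrho=\epsilon/8$ and $\ell=\epsilon^2/40$. Suppose $|x-x^*|\le1$ and $f(x)-f^*>\epsilon/2$. The computation (10) with $G=1$ shows that the ball of radius $\varrho$ around $x$ gives a $\gamma$-monotone local problem, with $\lambda=\varrho\eta^3$.

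Since $|x-x^*|\ge\epsilon/2$, boosted Direction returns $\widehat u$ with $\widehat u\cdot(x-x^*)\ge\ell$. The step $x\leftarrow x-\ell\widehat u$ then decreases $|x-x^*|^2$ by at least $\ell^2$.

Start at $0$ and make $\lceil\ell^{-2}\rceil$ steps, each with $\delta'=\delta\ell^2/4$. Stop early if a call exceeds its query bound, which is computable from $\psi$. With probability at least $1-\delta/2$, some iterate is $\epsilon/2$-optimal.

Compare every pair of iterates by a majority vote of $O(\log(1/(\ell\delta))/\psi(\epsilon/4)^2)$ queries. With probability at least $1-\delta/2$, all pairs whose values differ by at least $\epsilon/4$ are ordered correctly. Output an iterate with the most wins. In a tournament, such a vertex reaches every other vertex in at most two steps. Its value is therefore within $\epsilon/2$ of the best iterate.

The constants in Lemma 3 are polynomial in $1/\gamma$, and $\psi(\epsilon/4)^{-2}\le Q_\psi(d,\epsilon/4)$. The query bound follows. ∎

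## Appendix B. Proof of Theorem 3

### B.1 Proof of Lemma 4

Put $c=\kappa^2/400$, $\ell=12\sqrt{\ln(2T)}$ and $\tau'=3\ell\tau$. Let $k$ attain the maximum in $Q_\psi(d,\tau'\sqrt d)$. Define
$$A=\max_{j\in K,\,j\le k}\frac{\psi(j\tau')}j,\qquad H=k\ell\tau,\qquad S=\frac{6A}{\tau'}\le\frac{2A}\tau.$$
The hypothesis says $TA^2\le ck^2$. We also have $A\le1/4$ and, by monotonicity,
$$\psi(t)\le A\max\{1,2t/\tau'\}\qquad\text{for }0<t\le k\tau'=3H.\tag{12}$$

*The oracles.* Let $\Phi$ be the standard normal distribution function. If $|m_0(q)|\le2H$ and $|v\cdot a(q)|\le H$, set
$$b_v(q)=A\operatorname{sgn}(m_v(q))+\Phi(Sm_v(q))-\tfrac12.$$
Otherwise set $b_v(q)=\operatorname{sgn}(m_v(q))$. We have $\Phi(x)-\frac12\ge\frac13\min\{x,1\}$ for $x\ge0$. Condition (1) now follows from (12) and $\psi\le1/4$.

*Two auxiliary experiments.* Let $q_t$ be the $t$th query and $a_t=a(q_t)$. In Experiment I, the query returns $W_t=S\,v\cdot a_t+N_t$ with $N_t$ standard normal. It also returns a conditionally independent sign $y_t$ of mean $2A\operatorname{sgn}(m_v(q_t))$.

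As long as $|v\cdot a_t|\le H$, these data simulate $b_v$ exactly. If $|m_0(q_t)|>2H$, answer $\operatorname{sgn}(m_0(q_t))$. Otherwise answer $y_t$ or $\operatorname{sgn}(W_t+Sm_0(q_t))$, each with probability $1/2$. The probability in the lemma is thus at most $\Pr_{\rm I}[\mathcal E]$, where
$$\mathcal E=\{|v\cdot a_t|>H\text{ for some }t\le T\}\cup\{v\cdot\widehat a\ge\kappa\tau\sqrt n\}.$$

Experiment II is the same, except that the signs $y_t$ are fair. The likelihood ratio of I to II is $\prod_t(1+2Ay_t\operatorname{sgn}(m_v(q_t)))$. Its second moment under II is at most $(1+4A^2)^T$. By Cauchy–Schwarz,
$$\Pr\nolimits_{\rm I}[\mathcal E]^2\le\exp(4ck^2)\Pr\nolimits_{\rm II}[\mathcal E].\tag{13}$$

*The Gaussian experiment.* In Experiment II the posterior of $v$ after $t$ queries is $N(\widehat v_t,\Sigma_t)$, where $\Sigma_0=\tau^2I$ and
$$\Sigma_{t-1}-\Sigma_t=\frac{S^2\,\Sigma_{t-1}a_ta_t^\top\Sigma_{t-1}}{1+S^2a_t^\top\Sigma_{t-1}a_t}.$$
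Given the past and $q_t$, the increment $\widehat v_t-\widehat v_{t-1}$ is centered Gaussian with this covariance. Put $\Gamma_t=\tau^2I-\Sigma_t$. Then $0\preceq\Gamma_t\preceq\tau^2I$ and $\operatorname{tr}\Gamma_t\le TS^2\tau^4\le4ck^2\tau^2$.

We use the method of mixtures, as in Abbasi-Yadkori, Pál, and Szepesvári (2011). For each $z$, the process $\exp(z\cdot\widehat v_t-z^\top\Gamma_tz/2)$ is a martingale of mean one. Integrating over $z\sim N(0,\tau^{-2}I)$ gives
$$\mathbb E\Big[\det(I+\Gamma_t/\tau^2)^{-1/2}\exp\big(\tfrac12\widehat v_t^\top(\tau^2I+\Gamma_t)^{-1}\widehat v_t\big)\Big]=1.$$
Hence $\mathbb E\exp(|\widehat v_t|^2/(4\tau^2))\le\exp(2ck^2)$.

Let $a$ be chosen by the algorithm after $t$ queries, with $|a|\le1$. Conditionally, $(v-\widehat v_t)\cdot a$ is centered Gaussian with variance at most $\tau^2$. So for every $x>0$,
$$\Pr\nolimits_{\rm II}[|v\cdot a|\ge x\tau]\le\Pr\nolimits_{\rm II}[|\widehat v_t|\ge x\tau/2]+2\exp(-x^2/8)\le3\exp(2ck^2-x^2/16).\tag{14}$$

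Combining (13) and (14) with a union bound,
$$\Pr\nolimits_{\rm I}[\mathcal E]^2\le3\exp(6ck^2)\big(T\exp(-k^2\ell^2/16)+\exp(-\kappa^2n/16)\big).$$
The first term is at most $3T(2T)^{-8}\le1/32$. Since $k^2\le2n$, the second is at most $3\exp(-\kappa^2n/32)$, which is at most $1/32$ for large $n$. Thus $\Pr_{\rm I}[\mathcal E]\le1/4$. ∎

### B.2 The three reductions

Put $\lambda=\tau\sqrt n$. For large $n$, the event $\lambda/2\le|v|\le2\lambda$ has probability at least $0.9$. In each problem we take $\lambda$ to be a constant multiple of $\epsilon$. We check that, on this event, the instance is admissible and any $\epsilon$-accurate output yields $\widehat a$ with $v\cdot\widehat a\ge\kappa\lambda$.

A successful algorithm then finds such an $\widehat a$ with probability at least $0.45$. So the hypothesis of Lemma 4 on $T$ must fail, which is the assertion of the theorem.

*Query synthesis.* Take $n=d-1$, $\lambda=8\epsilon$ and $w^*=(1,v)/\sqrt{1+|v|^2}$. For $x=(x_1,x_\perp)$ put $m_v(x)=x_1+v\cdot x_\perp$. This has the sign of $w^*\cdot x$ and at least its absolute value. A $\psi$-oracle for $m_v$ is therefore a $\psi$-oracle for $w^*$.

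For small $\epsilon$ we have $|w^*_\perp|\ge2\epsilon$. An $\epsilon$-accurate output has $|\widehat w_\perp-w^*_\perp|\le\epsilon$. Hence $\widehat a=\widehat w_\perp/|\widehat w_\perp|$ makes an angle of at most $\pi/6$ with $v$, and $\kappa=1/4$ suffices.

*Smooth, strongly convex functions.* We perturb a quadratic near its minimum, as Shamir (2013) does. Let $\chi(x)=\frac12x(1-|x|^2)_+^3$. For unit $w$, the gradient and Hessian of $w\cdot\chi$ have norms at most an absolute constant $C_\chi\ge1$. Take $n=d$, $\lambda=512C_\chi\epsilon$, $\varrho^2=4C_\chi\lambda$, and
$$f_v(x)=\tfrac34|x|^2-v\cdot\chi(x/\varrho).$$
The margins $f_v(x)-f_v(x')$ have the form required by Lemma 4, because $|\chi|\le1/2$.

The Hessian of the perturbation has norm at most $C_\chi|v|/\varrho^2\le1/2$. Thus $I\preceq\nabla^2f_v\preceq2I$. Since $f_v(0)=0$ and $|\nabla f_v(0)|=|v|/(2\varrho)$, smoothness gives
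$$f_v^*\le-\frac{|v|^2}{16\varrho^2}\le-2\epsilon.$$
The minimizer lies in the ball of radius $\varrho$, and $\varrho\le1/4$ for small $\epsilon$. An $\epsilon$-optimal point $\widehat x$ satisfies $v\cdot\chi(\widehat x/\varrho)\ge-f_v(\widehat x)\ge\epsilon$. Take $\widehat a=\chi(\widehat x/\varrho)$ and $\kappa=1/(512C_\chi)$.

*Lipschitz functions.* In the last construction, replace $\frac34|x|^2$ by $|x|-\frac13$ for $|x|\ge\frac23$. The resulting function is convex, and it is 1-Lipschitz for small $\epsilon$. The rest of the argument is unchanged. ∎

## Appendix C. Proofs of some technical propositions

*Proof of Proposition 1.* For $\epsilon\le1$ the truncation in $\psi_{\mu,p}$ is inactive. The term in (3) equals $\mu^{-2}(d/\epsilon^2)^p\,k^2j^{2-2p}$.

If $p\le1$, the minimum is at $j=1$ and the maximum is at the largest $k$. If $p\ge1$, the minimum is at $j=k$, which leaves $k^{4-2p}$. This is maximized at the largest $k$ when $p\le2$, and at $k=1$ when $p\ge2$. The largest $k$ lies in $(\sqrt d/2,\sqrt d]$. ∎

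*Proof of Proposition 2.* Keep $c,\ell,\tau'$ from Appendix B.1. Now put $H=\ell\tau$, $A=\mu\tau'^p$ and $S=2A/\tau'$, and suppose $TA^2\le cd$.

At each query the oracle privately draws $W_t=S\,v\cdot a_t+N_t$ and updates $\widehat v_t$ by the Gaussian posterior formula. If
$$|m_0(q_t)+\widehat v_{t-1}\cdot a_t|\le2H\quad\text{and}\quad|(v-\widehat v_{t-1})\cdot a_t|\le H,$$
it answers $\operatorname{sgn}(W_t+Sm_0(q_t))$. Otherwise it answers correctly.

In the first case $|m_v|\le\tau'$, and the bias is at least $\frac23\min\{S|m_v|,1\}$. Since $p\ge1$, we have $\mu|m_v|^p\le A|m_v|/\tau'$. So (1) holds.

Until $|(v-\widehat v_{t-1})\cdot a_t|$ first exceeds $H$, the answers are functions of the queries and the $W_t$. The run can therefore be coupled with the Gaussian experiment of Appendix B.1. There the threshold is ever exceeded with probability at most $2T\exp(-\ell^2/2)\le1/8$. Inequality (14), with $d$ in place of $k^2$, bounds $\Pr[v\cdot\widehat a\ge\kappa\tau\sqrt n]$ by $1/8$ for large $n$.

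Thus the conclusion of Lemma 4 holds. The reductions of Appendix B.2 give
$$T>cd/A^2=\Omega\big(d^{1+p}\mu^{-2}\epsilon^{-2p}/\ln^p(2T)\big).\qquad∎$$
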